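# The Price of Design-Independent Codes in Supervised Learning with Application to the Lasso and Ridge Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barron and Cover's theory bounds the risk of a minimum description length (MDL) estimator by the redundancy of its two-stage code. In supervised learning, it requires the parameter code to be independent of the design. Kawakita and Takeuchi relaxed this requirement and argued that it can make the bound loose. We determine how much any such relaxation can reduce the redundancy.

We consider Gaussian linear regression with known noise variance and a parameter in a symmetric convex body $K\subset\mathbb R^p$. Let $R^*$ be the minimax redundancy of design-dependent codes that obey the stronger Kraft inequality of the theory. We cover all fixed designs, and all i.i.d. centered Gaussian designs for which $R^*$ is at most the sample size.

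For the $\ell_1$ ball, one design-independent code has redundancy at most $(2+o(1))\frac{\log p}{\log\log p}(1+R^*)$ on all these designs at once. An example with unit-variance Gaussian features shows that the constant $2$ is exact, and that Kawakita and Takeuchi's typical-set method can realize the whole gain. For every $K$, one design-independent code has redundancy $O(R^*+\sqrt{p(1+R^*)})$, and the Euclidean ball shows that this order is optimal. The worst-case ratio of any $K$ therefore lies between $(2-o(1))\log p/\log\log p$ and $O(\sqrt{p/\log p})$. The lasso and ridge models attain the two ends.

## I. Introduction

Barron and Cover's theory (BC theory) [2] turns a good two-stage code into a good estimator. It was extended to $\ell_1$ penalties with fixed design in [3], [4]. With random design, the original argument needs both the quantized parameter set and its description length to be independent of the features. Kawakita and Takeuchi [1] isolated this requirement as their Condition 1. They pointed out that it lengthens the code, so bounds obtained under it, such as Yamanishi's [5], may be loose. They then relaxed it by means of a typical set and obtained a risk bound for lasso with Gaussian features.

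Their lasso code uses only the column norms of the design. A code could also exploit collinearity, clusters of features or low rank. This raises the question of how far redundancy bounds can be improved by letting the code see the whole design.

We answer it in terms of the worst case over a bounded parameter set. For the $\ell_1$ ball, the largest possible gain over the best code satisfying Condition 1 is a factor $(2+o(1))\log p/\log\log p$. Thus the original BC theory, applied to one suitable code, adapts to every fixed design up to this factor. The same holds for Gaussian designs whose optimal redundancy is at most the sample size. No other symmetric convex body has an asymptotically smaller factor. For the Euclidean ball the factor has order $\sqrt{p/\log p}$, and no body has a larger order. These statements concern redundancy, and hence the bounds that the theory supplies. They are not lower bounds on the risk itself.

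For one known design, minimax redundancy is governed by metric entropy; see Haussler and Opper [6] and, for Gaussian models, Mourtada [7]. The codes in those results are built for the given metric, whereas we need one code for all metrics. The $\ell_1$ codes of [3], [4] give guarantees that do not adapt to the entropy of the design. In online regression, Gaillard et al. [8] and Qian, Rakhlin and Zhivotovskiy [9] use advance knowledge of the design to remove dependence on the sizes of the features and the parameter, and [9] proves separations from the ordinary online setting. We compare codes design by design on a bounded set. To our knowledge, this ratio has not been determined before.

Our $\ell_1$ upper bound uses a regularized version of Li and Siegel's volume argument for greedy approximation [10]. The bound for general bodies uses a maximal-determinant construction in the spirit of John's ellipsoid [11], followed by a translation argument.

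Section II gives the setting and Section III reviews the known risk bounds. Section IV states the results, which are proved in Section V. Section VI concludes.

## II. Two-Stage Codes in Linear Regression

We observe $Y=X\theta^*+\mathcal E$, where $X$ is an $n\times p$ matrix and $\mathcal E\sim N(0,I_n)$ is independent of $X$. The known noise variance has been scaled to one. We write $p_\theta(Y|X)$ for the density of $N(X\theta,I_n)$.

The parameter $\theta^*$ lies in a symmetric convex body $K$, that is, a compact convex set with nonempty interior and $K=-K$. We call an $\ell_1$ ball the *lasso model* and a Euclidean ball the *ridge model*.

Fix $\beta\in(0,1)$ and put $b:=\beta(1-\beta)$. Positive constants $c,C$, which may change from line to line, and all $O(\cdot)$ and $o(\cdot)$ terms depend only on $\beta$.

A *code* $\mathcal C$ measurably assigns to each $X$ a countable set $\tilde\Theta(X)\subset\mathbb R^p$ and lengths satisfying the $\beta$-stronger Kraft inequality
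$$\sum_{z\in\tilde\Theta(X)}e^{-\beta\tilde L(z|X)}\le1 .$$
Codewords may lie outside $K$. The MDL estimator $\ddot\theta$ attains the maximum in
$$\tilde p_2(Y|X):=\max_{z\in\tilde\Theta(X)}p_z(Y|X)\,e^{-\tilde L(z|X)} .$$
A code is *design-independent* if $\tilde\Theta$ and $\tilde L$ do not depend on $X$. This is Condition 1 of [1].

For a distribution $q$ of $X$, define
$$R(\mathcal C,q):=\sup_{\theta^*\in K}E\log\frac{p_{\theta^*}(Y|X)}{\tilde p_2(Y|X)},\qquad R^*(q):=\inf_{\mathcal C}R(\mathcal C,q).$$
The infimum is over all codes, so the competitor may use both $X$ and $q$. We often write $R^*$ for $R^*(q)$, and we put $r:=\beta R^*(q)$.

**Definition 1 (regular design).** A design $q$ is *regular* if $X$ is a fixed matrix, or if its rows are i.i.d. $N(0,\Sigma)$ and $R^*(q)\le n$.

The restriction excludes only those Gaussian designs for which the best per-sample redundancy exceeds one. We write $A:=E[X^TX]$ and $\|v\|_A^2:=v^TAv$.

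**Definition 2 (price of Condition 1).**
$$\rho(K):=\inf_{\mathcal C\ \text{design-independent}}\ \sup_{q\ \text{regular}}\ \frac{R(\mathcal C,q)}{1+R^*(q)} .$$

The supremum includes all sample sizes. Invertible linear maps of $K$ leave $\rho(K)$ unchanged.

## III. Risk Bounds With and Without Condition 1

The loss is the Rényi divergence
$$d^n_\lambda(\theta):=-\frac1{1-\lambda}\log E\left(\frac{p_\theta(Y|X)}{p_{\theta^*}(Y|X)}\right)^{1-\lambda},\qquad 0<\lambda\le1-\beta .$$
For a design-independent code and any distribution $q$, BC theory in the form of [1, Section III] gives
$$E\,d_\lambda^n(\ddot\theta)\le E\log\frac{p_{\theta^*}(Y|X)}{\tilde p_2(Y|X)}\le R(\mathcal C,q).\tag{1}$$

A penalty $L(\theta|X)$ is *$\epsilon$-risk valid* for a family of designs with given typical sets if each $q$ has a design-independent code, which may depend on $q$, such that
$$\sup_\theta\{d^n_\lambda(\theta)+\log p_\theta(Y|X)-L(\theta|X)\}\le\sup_z\{d^n_\lambda(z)+\log p_z(Y|X)-\tilde L(z)\}\tag{2}$$
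for all $Y$ and all typical $X$. Let $\hat\theta$ attain $p_2:=\max_\theta p_\theta e^{-L(\theta|X)}$. Then [1, Section IV-A] gives
$$E[d_\lambda^n(\hat\theta)\mid X\text{ typical}]\le E\Big[\log\frac{p_{\theta^*}}{p_2}\,\Big|\,X\text{ typical}\Big]+\frac1\beta\log\frac1{\Pr(X\text{ typical})}.\tag{3}$$
We allow $L=+\infty$, which does not affect the proof of (3).

The lasso objective of [1] dominates the codelength of a code in our sense (see the proof of Lemma 3 there). Its unconditional worst-case redundancy is therefore at least $R^*(q)$.

## IV. Main Results

### A. The Lasso Model

The first theorem limits what design dependence can gain.

**Theorem 1 (one code for all designs).** Let $K=\{\|\theta\|_1\le B\}$. There is a design-independent code $\mathcal C$, depending only on $p,B,\beta$, such that
$$\beta R(\mathcal C,q)\le\log\binom{p+k-2}{k-1}+Ck\,e^{2r/k}\tag{4}$$
for every regular $q$ and every integer $k\ge1$, with $k\le n$ in the Gaussian case. Consequently, as $\ell\to\infty$,
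$$R(\mathcal C,q)\le(2+o(1))\,\frac{\ell}{\log\ell}\,(1+R^*(q)),\tag{5}$$
uniformly over $p$, $B$ and regular $q$ with $p\le e^\ell(1+R^*(q))$.

The choice $\ell=\log p$ is always allowed.

**Corollary 1 (risk bound).** For $\theta^*\in K$, $\lambda\le1-\beta$ and regular $q$, the MDL estimator of this code satisfies, as $p\to\infty$,
$$E\,d^n_\lambda(\ddot\theta)\le(2+o(1))\frac{\log p}{\log\log p}\,(1+R^*(q)).$$
For an arbitrary distribution of $X$, the same holds with $R^*(q)$ replaced by $E\,R^*(X)$, where $R^*(X)$ is the fixed-design optimum.

No typical set or conditioning is involved. The next theorem shows that (5) is exact, including its constant.

**Theorem 2 (matching example).** Suppose that $k\to\infty$, $\ell:=\log(p/k)\to\infty$ and $n\ge4k\ell/b$. Let $K=\{\|\theta\|_1\le B\}$ with $B=k\sqrt{(\ell\log\ell)/n}$. There are regular Gaussian designs $q_S$, indexed by the $k$-subsets $S$ of $\{1,\dots,p\}$, with unit variances and nonsingular covariances, such that the following hold.

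(a) For every $S$, $\ \beta R^*(q_S)=(1+o(1))\,\frac k2\log\ell$.

(b) Every design-independent code satisfies $\max_S\beta R(\mathcal C,q_S)\ge(1-o(1))\,k\ell$, even if it is chosen with knowledge of $n,p,k$.

(c) One design-dependent code has $R(\mathcal C,q_S)\le(1+o(1))R^*(q_S)$ for all $S$. Its description length is $\epsilon$-risk valid for this family with suitable typical sets, and the right side of (3) is at most $(1+o(1))R^*(q_S)$ for all $\theta^*\in K$.

The gap is multiplicative and persists when the redundancy is large. For $k\approx p^\alpha$ with $0<\alpha<1$, it is $(2+o(1))(1-\alpha)\log p/\log\log p$. The example permits $n\ll p$.

### B. General Parameter Sets and the Ridge Model

**Theorem 3 (general upper bound).** For every symmetric convex body $K\subset\mathbb R^p$, there is a design-independent code such that
$$R(\mathcal C,q)\le C\Big(R^*(q)+\sqrt{p\,(1+R^*(q))}\Big)\quad\text{for every regular }q .$$

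**Theorem 4 (ridge lower bound).** Let $K$ be the Euclidean unit ball, $p\ge C$, $\log p\le h\le p$ and $n\ge C\sqrt{ph}$. There is a finite family of regular Gaussian designs, each with $R^*(q)\le Ch$, on which every design-independent code has $\max_qR(\mathcal C,q)\ge c\sqrt{ph}$.

**Theorem 5 (extremal models).** As $p\to\infty$, uniformly over symmetric convex bodies $K\subset\mathbb R^p$,
$$(2-o(1))\frac{\log p}{\log\log p}\le\rho(K)\le C\sqrt{\frac p{\log p}} .$$
The lasso model has $\rho(K)=(2+o(1))\log p/\log\log p$. The ridge model has $\rho(K)\ge c\sqrt{p/\log p}$.

## V. Proofs of the Theorems and the Corollary

### A. Basic Inequalities

Comparing $\tilde p_2$ with a single codeword gives
$$E\Big[\log\frac{p_\theta}{\tilde p_2}\,\Big|\,X\Big]\le\inf_z\Big\{\tfrac12\|X(\theta-z)\|_2^2+\tilde L(z|X)\Big\},\tag{6}$$
where $\theta$ is the true parameter. For a design-independent code, the redundancy at $\theta$ is thus at most $\inf_z\{\frac12\|\theta-z\|_A^2+\tilde L(z)\}$. In particular, suppose $N$ points approximate every $\theta\in K$ with $\|\theta-z\|_A^2\le D$. Giving them equal lengths shows that
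$$r\le\log N+D.\tag{7}$$

In the other direction, $(\tilde p_2/p_\theta)^\beta\le\sum_ze^{-\beta\tilde L(z|X)}(p_z/p_\theta)^\beta$. Given $X$, the mean of $(p_z/p_\theta)^\beta$ is $e^{-b\|X(\theta-z)\|_2^2/2}$. Jensen's inequality yields
$$\beta R(\mathcal C,q)\ge-E_X\log\sum_ze^{-\beta\tilde L(z|X)}e^{-b\|X(\theta-z)\|_2^2/2}\qquad(\theta\in K).\tag{8}$$
Average (8) over any probability measure $\nu$ on $K$. Jensen's and Kraft's inequalities then give
$$r\ge-E_X\log\sup_z\int e^{-b\|X(\theta-z)\|_2^2/2}\,\nu(d\theta)\ge0.\tag{9}$$

We also use the following identity for a standard Gaussian vector $g$:
$$E\,e^{-\|f-Hg\|_2^2/2}=(\det M)^{-1/2}e^{-f^TM^{-1}f/2},\qquad M:=I+HH^T.\tag{10}$$

**Lemma 1.** Let $q$ be fixed or Gaussian, with $k\le n$ in the Gaussian case. For $v_1,\dots,v_k\in K$ and $U:=[v_1\cdots v_k]/k$,
$$\tfrac12\log\det(I_k+U^TAU)\le r+Ck .$$

*Proof.* Let $\nu$ be the law of $Uw$, with $w$ uniform on $[-1,1]^k$. It is supported on $K$. The density of $w$ is at most $3^k$ times the standard Gaussian density. By (10), the supremum in (9) is at most $3^k\det(I+bU^TX^TXU)^{-1/2}$. Hence
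$$\tfrac12E\log\det(I+U^TX^TXU)\le r+k\log(3/\sqrt b).$$
This settles the fixed case.

In the Gaussian case, let $D$ be the diagonal matrix of eigenvalues of $U^TAU$. The determinant above has the law of $\det(I+D^{1/2}WD^{1/2})$, where $W=G^TG/n$ and $G$ is an $n\times k$ standard Gaussian matrix. Let $T=\{i:D_{ii}\ge1\}$ and $t=|T|$. Expansion in principal minors gives
$$\det(I+D^{1/2}WD^{1/2})\ge\det W_{TT}\prod_{i\in T}D_{ii}\ge2^{-k}\det(I+D)\det W_{TT}.$$
Concavity of the logarithm gives $E\log\chi^2_m\ge\log m+E\log\chi_1^2\ge\log m-2$. Since $t\le n$,
$$E\log\det W_{TT}=\sum_{i=0}^{t-1}E\log\frac{\chi^2_{n-i}}n\ge-2t+\log\frac{t!}{t^t}\ge-3k .\qquad\blacksquare$$

**Lemma 2.** Let $(\vartheta,A)$ be a finitely supported random pair with $\vartheta\in K$ and $A\succ0$. Suppose that
$$\Pr(\|\vartheta-z\|_A^2\le t)\le e^{-m}\quad\text{for every }z\in\mathbb R^p .$$
Let $n\ge t$, and let $q_A$ be the Gaussian design with $\Sigma=A/n$. Then every design-independent code satisfies
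$$\max_A\beta R(\mathcal C,q_A)\ge\min\{m,bt/4\}-\log2 .$$

*Proof.* We have $E_Xe^{-b\|X\Delta\|_2^2/2}=(1+b\|\Delta\|_A^2/n)^{-n/2}$. If $\|\Delta\|_A^2>t$, this is at most $e^{-bt/4}$, because $bt/n\le1$. Average (8) over $(\vartheta,A)$ and apply Jensen's inequality. The code depends on neither $A$ nor $X$, so the average is at least $-\log(e^{-m}+e^{-bt/4})$. $\blacksquare$

### B. From a Prior to a Design-Independent Code

A fixed lattice need not suit a highly anisotropic design. The next lemma quantizes a prior for all designs at once. For a probability measure $\pi$, put
$$F_\pi(\theta,A):=-\log\int e^{-\|\theta-z\|_A^2/2}\,\pi(dz).$$

**Lemma 3.** Suppose $\pi$ is supported on a subspace of dimension at most $d$. There is a design-independent code such that, for all $\theta$ and $A\succeq0$, with $F=F_\pi(\theta,A)$,
$$\beta\inf_z\Big\{\tfrac12\|\theta-z\|_A^2+\tilde L(z)\Big\}\le F+C\log(F+d+2).$$

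*Proof.* For each integer $m\ge1$, take the set $N_m$ from Fact 1 in the Appendix. Give its points the length $\beta^{-1}\log(m(m+1)|N_m|)$. A point that occurs more than once keeps its shortest length. The stronger Kraft inequality holds.

Let $f(z)=\frac12\|\theta-z\|_A^2$ and $J=\lceil F\rceil+1$. The region $\{f>J\}$ contributes at most $e^{-F-1}$ to $\int e^{-f}d\pi=e^{-F}$. Therefore
$$\sum_{j=1}^Je^{1-j}\pi\{f\le j\}\ge e^{-F}/2,$$
and some $j\le J$ has $\pi\{f\le j\}\ge e^{j-F}/(2eJ)$.

Set $m=\lfloor F-j+\log(2eJ)\rfloor+1$, which is at least one because probabilities are at most one. Then $N_m$ contains a point $z$ with $f(z)\le j$, and
$$\beta\big(f(z)+\tilde L(z)\big)\le j+m+\log\big(C(d+1)^2m^2(m+1)\big)\le F+C\log(F+d+2).\qquad\blacksquare$$

We can *merge* countably many codes with weights $w_i$, where $\sum_iw_i\le1$, by adding $\beta^{-1}\log(1/w_i)$ to the lengths in the $i$th code.

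### C. Proof of Theorem 1 and Corollary 1

*The code.* For each $k\ge1$ and each multiset $J=\{j_1,\dots,j_{k-1}\}$ of feature indices, let $\pi_J$ be the law of $(B/k)\sum_{t<k}g_te_{j_t}$, with independent standard Gaussian $g_t$. Apply Lemma 3 to each $\pi_J$, and merge the codes with weights $\big[k(k+1)\binom{p+k-2}{k-1}\big]^{-1}$.

*Choice of $J$.* Fix $q$, $k$ and $\theta\in K$. Put $f=A^{1/2}\theta$, $h_j=(B/k)A^{1/2}e_j$ and $M_0=I$. For $t=1,\dots,k$, let $j_t$ maximize $|h_j^TM_{t-1}^{-1}f|$, and set
$$M_t=M_{t-1}+h_{j_t}h_{j_t}^T,\qquad\omega_t=\frac{\det M_t}{\det M_{t-1}}=1+h_{j_t}^TM_{t-1}^{-1}h_{j_t}.$$
Write $a_t=f^TM_t^{-1}f$. We claim that
$$a_{k-1}\le2k(\det M_k)^{1/k}.\tag{11}$$

We may assume $f\ne0$, so that every $a_t$ is positive. The vector $f$ is a combination of the $h_j$ whose coefficients have absolute sum at most $k$. Hence $|h_{j_t}^TM_{t-1}^{-1}f|\ge a_{t-1}/k$. The Sherman–Morrison formula gives
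$$0<a_t\le a_{t-1}\Big(1-\frac{a_{t-1}}{k^2\omega_t}\Big).$$
For $t<k$, this implies $1/a_t\ge1/a_{t-1}+1/(k^2\omega_t)$. For $t=k$, it implies $1/a_{k-1}\ge1/(k^2\omega_k)$. Summing and using the arithmetic–geometric mean inequality,
$$\frac2{a_{k-1}}\ge\frac1{k^2}\sum_{t=1}^k\frac1{\omega_t}\ge\frac1k(\det M_k)^{-1/k},$$
which is (11).

Lemma 1 with $v_t=Be_{j_t}$ gives $\frac12\log\det M_k\le r+Ck$. Take $J=\{j_1,\dots,j_{k-1}\}$. By (10) and (11),
$$F_{\pi_J}(\theta,A)=\tfrac12\log\det M_{k-1}+\tfrac12a_{k-1}\le Ck\,e^{2r/k}.$$
Lemma 3 and (6) now give (4), since the logarithmic terms are absorbed in $Cke^{2r/k}$.

*Choice of $k$.* Put $\xi=\log\ell-2\log\log\ell$, which is at least $2$ for large $\ell$. Take $k=\max\{1,\lceil2r/\xi\rceil\}$. Then $k\le1+r$, and $k\le n$ for a regular Gaussian design. The last term of (4) is at most $C(1+r)\ell/(\log\ell)^2$.

Also $k-1\le s:=2\beta(1+R^*)/\xi$, and $p/s\le\xi e^\ell/(2\beta)$. The function $x\mapsto x\log(e(1+p/x))$ is increasing, so
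$$\log\binom{p+k-2}{k-1}\le s\log\big(e(1+p/s)\big)\le(1+o(1))\,s\ell .$$
Dividing by $\beta$ proves (5).

The first part of Corollary 1 follows from (1) and (5). For the second, apply (5) conditionally on $X$ to the middle term of (1). $\blacksquare$

### D. Remarks on the Proof of Theorem 1

The same code retains the usual lasso rate. If $A_{jj}\le n$ for all $j$, then $\omega_t\le1+nB^2/k^2$, so $F_{\pi_J}\le C(k+nB^2/k)$. For $p\ge2$, the choice $k=\lceil B\sqrt{n/\log p}\,\rceil$ gives $R\le C(1+B\sqrt{n\log p})$.

The proof also covers weighted balls $K=\{\sum_jw_j|\theta_j|\le B\}$ whose half-axes $B/w_j$ are unknown but lie in $[1,2^m]$. Build the code from the $p(m+1)$ vectors $2^ie_j$, $0\le i\le m$. Those that lie in $K$ have a symmetric convex hull containing $K/2$. Selecting among them changes only the constant in (11). Thus (4) holds for all these balls at once, with $p(m+1)$ in place of $p$.

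### E. Proof of Theorem 2

Put $\tau^2=\ell\log\ell$ and $\eta=\ell^{-3}$, so that $\sqrt nB=k\tau$. With independent standard Gaussian $g_0,\dots,g_p$, define a row of $q_S$ by
$$x_j=g_j\quad(j\in S),\qquad x_j=\sqrt{1-\eta}\,g_0+\sqrt\eta\,g_j\quad(j\notin S).$$
Thus $k$ independent features are hidden among many nearly collinear ones, and
$$\|\Delta\|_A^2=n\|\Delta_S\|_2^2+n\eta\|\Delta_{S^c}\|_2^2+n(1-\eta)\Big(\sum_{j\notin S}\Delta_j\Big)^2.\tag{12}$$

*Part (a).* Lemma 1 with the vectors $Be_j$, $j\in S$, gives $r\ge k\log\tau-Ck$. For the upper bound, we approximate $\theta\in K$ in three steps.

1. Round each $\sqrt n\theta_j$, $j\in S$, toward zero to an integer. There are at most $2^k\binom{k+\lfloor k\tau\rfloor}k\le(2e(1+\tau))^k$ outcomes. The first term of (12) becomes at most $k$.

2. Let $m=\lfloor k/\ell\rfloor$. If $m\ge1$, use Maurey's sampling argument [12]: an average of $m$ independent vectors in $\{0,\pm Be_j:j\notin S\}$ with mean $\theta_{S^c}$ has expected squared error at most $B^2/m$. Choose an average that attains this bound. If $m=0$, use the zero vector. In both cases the squared error is at most $2\ell B^2/k$. The logarithm of the number of outcomes is at most
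$$\log\binom{2p+m}m\le\frac k\ell\log\big(e(1+2\ell e^\ell)\big)=O(k).$$

3. The sum of the errors on $S^c$ is at most $2B$ in absolute value. Add $i\mathbf 1_{S^c}/(\sqrt n(p-k))$, with an integer $|i|\le2k\tau$, to reduce it to at most $1/\sqrt n$. The added vector has squared norm at most $4B^2/(p-k)\le4B^2/k$.

The second term of (12) is now $O(\eta\ell k\tau^2)=O(k)$, and the third is at most one. We obtain a net $\mathcal N_S$ that contains $0$, has squared error $O(k)$, and satisfies
$$\log|\mathcal N_S|\le k\log\tau+O(k+\log\tau).$$
By (7), $r=(1+o(1))k\log\tau=(1+o(1))\frac k2\log\ell$. In particular $R^*\le n$ eventually, so $q_S$ is regular.

*Part (b).* Let $S$ be uniform, $\vartheta=(B/k)\mathbf 1_S$ and $t=4k\ell/b$. For a fixed $z$, put $T=\{j:z_j\ge B/(2k)\}$. By (12),
$$\|\vartheta-z\|_A^2\ge\frac{\tau^2}4\big(|S\setminus T|+\eta|T\setminus S|\big).$$
Let $\delta=16/(b\log\ell)$, which tends to zero. The event $\|\vartheta-z\|_A^2\le t$ forces
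$$|T|\le k+\delta k\ell^3\le k\ell^3,\qquad|S\cap T|\ge(1-\delta)k .$$
If $|T|>k\ell^3$, the event is impossible. Otherwise, draw the elements of $S$ one at a time and take a union bound over the draws that fall in $T$. The probability is at most
$$2^k(k\ell^3/p)^{(1-\delta)k}=e^{-(1-o(1))k\ell}.$$
Since $bt/4=k\ell$, Lemma 2 proves (b).

*Part (c).* Let $\hat S$ be the set of $j$ such that $n^{-1}\sum_ix_{ij}x_{ij'}<1/2$ for all $j'\ne j$. These averages have mean $1-\eta$ if $j,j'\notin S$, and mean zero otherwise. We have $\log p=\ell+\log k=o(n)$, so Bernstein's inequality and a union bound give $\Pr(\hat S\ne S)\le e^{-cn}$.

Use the equal-length code on $\mathcal N_{\hat S}$, or on one fixed net of the family if $|\hat S|\ne k$. Set the penalty to $+\infty$ off the net, and take $\{\hat S=S\}$ as the typical set. On that set, (2) holds with equality for the code on $\mathcal N_S$. By (6), the right side of (3) is at most
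$$\beta^{-1}\log|\mathcal N_S|+O(k)\le(1+o(1))R^*(q_S).$$

For the unconditional redundancy, use the codeword $0$ in (6) when $\hat S\ne S$. By Cauchy–Schwarz, the extra error is at most $CnB^2e^{-cn}\le Cn^2e^{-cn}=o(1)$. $\blacksquare$

### F. Proof of Theorem 3

Call $(A,N,s)$ *admissible* if $K$ is the union of $N$ nonempty sets of $\|\cdot\|_A$-diameter at most $s$. Let $\Psi(A)$ be the infimum of $\log N+s^2$ over admissible triples with first entry $A$.

*Step 1: $\Psi(A)\le C(1+r)$ for regular $q$.* This is a standard packing argument; compare [6], [7]. Let $s^2=136(4r+2)/b$. Let $\nu$ be uniform on $N$ points of $K$ whose pairwise $A$-distances exceed $s$. Square the integral in (9), and use
$$\|X(\theta-z)\|_2^2+\|X(\theta'-z)\|_2^2\ge\tfrac12\|X(\theta-\theta')\|_2^2 .$$
With Jensen's inequality, this gives
$$e^{-2r}\le\iint E_Xe^{-b\|X(\theta-\theta')\|_2^2/4}\,\nu(d\theta)\nu(d\theta').$$

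For $\theta\ne\theta'$, the integrand is at most $e^{-2r-1}$. This is immediate for a fixed design. For a Gaussian design, put $x=(4r+2)/n\le6$. Since $1+68x\ge e^x$ on $[0,6]$, the integrand is at most $(1+68x)^{-n/2}\le e^{-2r-1}$.

Hence $e^{-2r}\le1/N+e^{-2r-1}$, so $\log N\le2r+1$. A maximal such point set gives a cover of diameter at most $2s$, which proves the claim.

*Step 2: a reference matrix.* Fix $\kappa\ge1$. Over admissible triples with $A_0\succ0$, consider
$$\tfrac12\log\det A_0-\kappa(\log N+s^2).$$
This is bounded above, because $\operatorname{vol}K\le Ns^p(\det A_0)^{-1/2}\operatorname{vol}\{\|v\|_2\le1\}$. Fix a triple $(A_0,N,s)$ within one of the supremum. We compare it with three others.

First, $(A_0/4,N,s/2)$ is admissible. Thus $\frac34\kappa s^2\le p\log2+1$, and
$$s^2\le3p/\kappa.\tag{13}$$

Second, let $P\subset K$ be a maximal set whose pairwise $A_0$-distances exceed $6s$. Then $(A_0/144,|P|,s)$ is admissible, so
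$$\log(N/|P|)\le(p\log12+1)/\kappa\le4p/\kappa.\tag{14}$$

Third, let $(A,N',s')$ be admissible. Intersecting the two covers gives at most $NN'$ sets of $(A_0+A)$-diameter at most $\sqrt{s^2+s'^2}$. Hence, for every $A\succeq0$,
$$\tfrac12\log\det(I+A_0^{-1}A)\le\kappa\Psi(A)+1.\tag{15}$$

*Step 3: the prior.* Choose one point from each of the $N$ covering sets and multiply it by $3$. This gives $z_1,\dots,z_N$ such that every point of $3K$ is within $A_0$-distance $3s$ of some $z_i$. Let $\pi_\kappa$ be the uniform mixture of the Gaussian laws with means $z_i$ and covariance $A_0^{-1}$.

We have no useful bound on $N$ itself. We show instead that many components serve each $\theta$, so that only the ratio in (14) matters.

Fix $\theta\in K$ and an admissible $(A,N',s')$. One of the $N'$ covering sets contains a subset $P'\subset P$ with $|P'|\ge|P|/N'$. Fix $v_0\in P'$, and put $y_v=\theta+v-v_0$ for $v\in P'$. Then $y_v\in3K$ and $\|y_v-\theta\|_A\le s'$. Choose $i(v)$ with $\|y_v-z_{i(v)}\|_{A_0}\le3s$. These indices are distinct, because the $y_v$ are more than $6s$ apart in $\|\cdot\|_{A_0}$.

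By completing the square, the integral of $e^{-\|\theta-z\|_A^2/2}$ under the $i$th Gaussian component equals
$$\det(I+A_0^{-1}A)^{-1/2}\exp\Big(-\tfrac12\min_y\big\{\|\theta-y\|_A^2+\|y-z_i\|_{A_0}^2\big\}\Big).$$
For $i=i(v)$, take $y=y_v$. Summing over $v\in P'$ gives
$$F_{\pi_\kappa}(\theta,A)\le\log\frac N{|P|}+\log N'+\frac{s'^2+9s^2}2+\frac12\log\det(I+A_0^{-1}A).$$
Now use (13)–(15) and optimize over $(N',s')$:
$$F_{\pi_\kappa}(\theta,A)\le(\kappa+1)\Psi(A)+\frac{18p}\kappa+1.\tag{16}$$

*Step 4: the code.* Apply Lemma 3 to $\pi_1,\dots,\pi_p$ and merge the codes with equal weights. For a given regular $q$, take $\kappa=\lceil\sqrt{p/(1+r)}\,\rceil$. By Step 1, the right side of (16) is at most $C(r+\sqrt{p(1+r)})$. The costs of quantization and merging are logarithmic and are absorbed in this bound. Inequality (6) completes the proof. $\blacksquare$

### G. Proofs of Theorems 4 and 5

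Suppose $K$ lies in the Euclidean unit ball, $\|u\|_2=1$ and $A=hI+Tuu^T$. Approximate $\theta$ by $iu/\sqrt T$, where $i$ is $\sqrt T\,u^T\theta$ rounded toward zero. The squared $A$-error is at most $h+1$. By (7),
$$r\le\log(2\sqrt T+1)+h+1.\tag{17}$$

*Proof of Theorem 4.* Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$. Take $\vartheta=u$, $T=p$ and $t=\sqrt{ph}/4$. By (17), $R^*\le Ch$. If the constant in the assumption on $n$ is large enough, then $n\ge t$ and the designs are regular.

The event $\|u-z\|_A^2\le t$ forces $\|z\|_2\le2(p/h)^{1/4}$ and $u^Tz\ge1/2$. For such $z$, Hoeffding's inequality gives
$$\Pr(u^Tz\ge1/2)\le e^{-p/(8\|z\|_2^2)}\le e^{-\sqrt{ph}/32}.$$
Lemma 2 proves the theorem. $\blacksquare$

*Proof of Theorem 5.* For the lower bound, put $K$ in the position of Fact 2 in the Appendix, with its random unit vector $u\in K$. Take $\vartheta=u$, $h=1$, $t=(4/b)\log p$, $T=4t$, and $n$ large enough that $n\ge t$ and the designs are regular.

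The event $\|u-z\|_A^2\le t$ forces $\|z\|_2\le2\sqrt t$ and $u^Tz\ge1/2$. Since $E(u^Tz)^2=\|z\|_2^2/p$, its probability is at most $16t/p$. By Lemma 2, every design-independent code has
$$\beta R\ge\log p-O(\log\log p)$$
on one of these designs. By (17), each design has $r\le\frac12\log\log p+O(1)$. The lower bound follows from $R/(1+R^*)=\beta R/(\beta+r)$.

For the upper bound, merge the code of Theorem 3 with the single codeword $0$. If $r\ge\frac18\log p$, Theorem 3 bounds the ratio by $C\sqrt{p/\log p}$. Otherwise, Lemma 1 with $k=1$ gives $\|\theta\|_A^2\le Ce^{2r}\le Cp^{1/4}$ on $K$. The codeword $0$ then gives $R\le Cp^{1/4}$, which suffices.

The statement for the lasso model follows from the lower bound and (5) with $\ell=\log p$. The statement for the ridge model is Theorem 4 with $h=\log p$. $\blacksquare$

## VI. Conclusion

We measured the cost of Condition 1 of [1] in worst-case redundancy over regular designs. It is a factor $(2+o(1))\log p/\log\log p$ for the lasso model, and the typical-set method recovers the full gain on an explicit Gaussian family. It has order $\sqrt{p/\log p}$ for the ridge model. Every symmetric convex body lies between these two.

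Our codes come from existence arguments, and we make no claim that their estimators can be computed efficiently. We also leave open the ratio to $R^*(q)$ for Gaussian designs with $R^*(q)>n$ and for other random designs.

## Appendix: Two Classical Facts

**Fact 1 ($\varepsilon$-nets [13], [14]).** Let $\pi$ be a Borel probability measure on a $d$-dimensional real vector space, and let $m\ge1$. There is a set $N_m$ of at most $C(d+1)^2me^m$ points that meets every set $\{f\le0\}$ of measure at least $e^{-m}$, where $f$ is a polynomial of degree at most two.

This is the $\varepsilon$-net theorem with $\varepsilon=e^{-m}$, since these sets have VC dimension at most $(d+1)^2$.

**Fact 2 (John [11]).** Every symmetric convex body in $\mathbb R^p$ has an invertible linear image $K\subset\{\|v\|_2\le1\}$ that carries a finitely supported random unit vector $u\in K$ with $E[uu^T]=I/p$.
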